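# An existence result for quasi-variational inequalities with condensing selections in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Using the Sadovskii fixed point theorem and a Galerkin scheme built from selections of the constraint map, we prove an existence theorem for quasi-variational inequalities in reflexive Banach spaces. The operator is bounded, demicontinuous and of class $(S)_+$; it need not be monotone or Lipschitz. The constraint map has a closed fixed point set and a sufficiently rich family of continuous selections, whose growth and noncompactness are dominated by two constants of the operator. The theorem extends a result of Nguyen (Ric Mat 72:803–813, 2023) to infinite dimensions and to constraint sets that recede to infinity at a linear rate. For $L$-Lipschitz operators that are strongly pseudomonotone with modulus $\gamma\le L$, both constants can be replaced by $\gamma/L$. Examples show that this value is optimal in each of the two conditions.

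**Keywords** Quasi-variational inequalities · Strongly pseudomonotone · Measure of noncompactness · Continuous selections

**Mathematics Subject Classification** 47J20 · 49J40 · 47H08

## 1 Introduction and preliminaries

Throughout, $X$ is a real reflexive Banach space, $\langle\cdot,\cdot\rangle$ is the pairing between $X^*$ and $X$, and $C\subset X$ is nonempty, closed and convex. Let $F:C\to X^*$, and let $K:C\rightrightarrows C$ have nonempty closed convex values. The associated quasi-variational inequality asks for $x^*\in K(x^*)$ such that

$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all } y\in K(x^*).\tag{1.1}$$

We write $\operatorname{Fix}K=\{x\in C:x\in K(x)\}$. A Hilbert space is identified with its dual, and $P_\Omega[\cdot]$ then denotes the projection onto a closed convex set $\Omega$. The mapping $F$ is *strongly pseudomonotone* with modulus $\gamma>0$ if, for all $x,y\in C$,

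$$\langle F(x),y-x\rangle\ge0\quad\Rightarrow\quad\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2 .$$

Problem (1.1) goes back to the work of Bensoussan and Lions on impulse control [3]. Chan and Pang [5] proved its solvability for continuous data on a compact set $C\subset\mathbb R^n$. Kočvara and Outrata [14] allowed unbounded $C$ when $F$ is smooth and strongly monotone and the sets $K(x)$ have a common point. Nguyen then obtained the following theorem.

**Theorem 1.1** [19, Theorem 2.2] *Let $X=\mathbb R^n$. Suppose that*

(i) *$F$ is Lipschitz continuous and strongly pseudomonotone on $C$,*

(ii) *$\bigcap_{x\in C}K(x)\ne\emptyset$,*

(iii) *for each $z$, the mapping $x\mapsto P_{K(x)}[z]$ is defined and continuous on a neighbourhood of $C$.*

*Then* (1.1) *has a solution.*

In $\mathbb R^n$ more is known. By the degree argument in [9, Sect. 2.8], continuity of $F$ and coercivity relative to the common point are enough. Further coercivity conditions appear in [2,6]; in [6], condition (ii) is weakened to the existence of one ball that meets every $K(x)$.

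In infinite dimensions, apart from order methods, there are two main approaches. The first assumes that $K$ is *weakly Mosco continuous*, that is, $x_n\rightharpoonup x$ implies $K(x_n)\to K(x)$ in the sense of Mosco. Under this compactness assumption, Kanzow and Steck [13, Theorem 4.4] treat bounded Brezis pseudomonotone operators on bounded $C$. Migórski, Yao and Zeng [17, Theorem 9] treat strongly monotone operators when a bounded set meets every $K(x)$.

The second approach works in Hilbert spaces and assumes

$$\|P_{K(x)}[z]-P_{K(y)}[z]\|\le\ell\|x-y\|\quad\text{for all }x,y\in C,\ z\in X,\tag{1.2}$$

with a small $\ell<1$; see Noor and Oettli [21]. For $L$-Lipschitz, $\gamma$-strongly monotone $F$, Nesterov and Scrimali [18] reached the range $\ell<\gamma/L$. Nguyen and Qin [20] treated strongly pseudomonotone $F$, and Wachsmuth [24] studied the admissible constants when the sets $K(x)$ are translates of one set.

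None of these results covers the next problem.

**Example 1.1** Let $X=L^2(0,1)$, $q\in X$ and $(Vx)(t)=\int_0^tx(s)\,ds$. Let $h:X\to[1,2]$ be any continuous function. Put $a(x)=1+\frac23\|x\|$ and

$$F(x)=h(x)(x+Vx+q),\qquad K(x)=\Big\{y:\ a(x)\le y(t)\le a(x)+\tfrac9{10}|x(1-t)|\ \text{a.e.}\Big\}.$$

Since $\langle Vx,x\rangle=\frac12(\int_0^1x)^2\ge0$, the computation in [19, Example 2.3] shows that $F$ is strongly pseudomonotone. In general it is neither monotone nor Lipschitz.

Each $K(x)$ contains the constant $a(x)$, and for a constant $c\ge0$ the set $K(c)$ contains the constant $1+\frac{47}{30}c$. Thus every nonempty $C$ with $K(C)\subset C$ contains arbitrarily large constants. As $d(0,K(x))=a(x)$, no bounded set meets all the sets $K(x)$, $x\in C$. Moreover, testing (1.2) with two positive constants $x,y$ and a large constant $z$ gives $\ell\ge\frac{47}{30}$.

The purpose of this paper is to replace the common point by a linear growth condition, and finite dimension by a bound on the noncompactness of selections of $K$. This is done in Theorem 2.2 for bounded demicontinuous operators of class $(S)_+$. Corollary 2.1 gives the special case closest to Theorem 1.1.

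Condensing maps have been used for quasi-equilibrium problems before, for instance in [1]. There the measure of noncompactness is applied to the whole image $K(A)$. We apply it to one selection at a time, so the values of $K$ may be unbounded or have interior points. Continuous selections and a closed fixed point set are familiar tools in this subject, see [6,7], and our passage to the limit follows the pattern of Browder's Galerkin method [4].

We end this section with the tools we need. The mapping $F$ is *bounded* if it is bounded on bounded sets, and *demicontinuous* if $x_n\to x$ implies $F(x_n)\rightharpoonup F(x)$. It is *of class $(S)_+$* if $x_n\rightharpoonup x$ in $C$ and $\limsup\langle F(x_n),x_n-x\rangle\le0$ imply $x_n\to x$.

The Kuratowski measure $\alpha(A)$ is the infimum of the numbers $r$ such that finitely many sets of diameter at most $r$ cover $A$. It equals $+\infty$ for unbounded $A$ and vanishes exactly on relatively compact sets. It satisfies $\alpha(A\cup B)=\max\{\alpha(A),\alpha(B)\}$, $\alpha(A+B)\le\alpha(A)+\alpha(B)$ and $\alpha(\operatorname{conv}A)=\alpha(A)$; see [8, Sect. 7].

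**Theorem 1.2** (Sadovskii; see [8, Theorem 9.1]) *Let $G$ be a continuous self-map of a nonempty bounded closed convex subset $\Omega$ of a Banach space. If $\alpha(G(B))<\alpha(B)$ whenever $B\subset\Omega$ and $\alpha(B)>0$, then $G$ has a fixed point.*

**Lemma 1.1**

(a) *In a reflexive Banach space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set.*

(b) *If $(b_{nm})_{n<m}$ is a bounded array in $\mathbb R^k$, then there is an infinite set of indices along which $b_{nm}$ converges as $n,m\to\infty$, $n<m$.*

(c) *If $f_n\rightharpoonup f$ in $X^*$, $y_n\rightharpoonup y$ in $X$ and $\langle f_n-f,y_n\rangle\to b$, then $\lim_n\lim_m\langle f_n-f_m,y_n-y_m\rangle=2b$.*

Part (a) is in [15, Sect. 2.8]. Part (b) follows from Ramsey's theorem [22] by a diagonal argument. For (c), we may assume $f=0$. The inner limit is then $\langle f_n,y_n\rangle-\langle f_n,y\rangle+b$, which tends to $2b$.

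## 2 Main results

We first attach two constants to $F$ and estimate them in the strongly pseudomonotone case. We then solve (1.1) against finitely many selections of $K$, and finally pass to the limit.

### 2.1 Two constants of the operator

For $f\in X^*$ and $u\in X$, let $\cos(f,u)=\langle f,u\rangle/(\|f\|\|u\|)$, with value $0$ if $f=0$ or $u=0$. A sequence is *separated* if $\inf_{n\ne m}\|x_n-x_m\|>0$. Define

$$c_\infty(F)=\liminf_{x\in C,\ \|x\|\to\infty}\cos(F(x),x),\qquad c_s(F)=\inf_{(x_n)}\ \sup_{n\ne m}\ \cos\big(F(x_n)-F(x_m),x_n-x_m\big),$$

where the infimum runs over all bounded separated sequences in $C$. We set $c_\infty(F)=1$ if $C$ is bounded, and $c_s(F)=1$ if there is no such sequence. Both numbers are at most $1$. They are nonlinear asymptotic versions of Gustafson's cosine of a linear operator [10].

**Lemma 2.1** *Let $F$ be strongly pseudomonotone with modulus $\gamma$. If $x,y\in C$ and $0\le\varepsilon<\gamma\|y-x\|^2$, then*

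$$\langle F(x),y-x\rangle\ge-\varepsilon\quad\Rightarrow\quad\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2-\varepsilon .$$

*Proof* Put $M=\gamma\|y-x\|^2$, take $t\in(\varepsilon/M,1)$ and let $u=x+t(y-x)$. If $\langle F(u),x-u\rangle\ge0$, then $\langle F(x),x-u\rangle\ge t^2M$. This means $\langle F(x),y-x\rangle\le-tM<-\varepsilon$, contrary to the assumption. Hence $\langle F(u),y-u\rangle>0$, and so $\langle F(y),y-u\rangle\ge(1-t)^2M$. Thus $\langle F(y),y-x\rangle\ge(1-t)M$. Now let $t\downarrow\varepsilon/M$. □

**Proposition 2.1** *Let $F$ be strongly pseudomonotone with modulus $\gamma$. Then $F$ is of class $(S)_+$. If $F$ is also $L$-Lipschitz with $L\ge\gamma$, then $c_\infty(F)\ge\gamma/L$ and $c_s(F)\ge\gamma/L$.*

*Proof* Let $x_n\rightharpoonup x$, and suppose that $\|x_n-x\|\to r>0$ along a subsequence. Since $\langle F(x),x_n-x\rangle\to0$, Lemma 2.1 gives $\liminf\langle F(x_n),x_n-x\rangle\ge\gamma r^2$ along that subsequence. This proves the first claim.

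Now let $F$ be $L$-Lipschitz and fix $v\in C$. Apply Lemma 2.1 to the pair $v,x$ with $\varepsilon=\|F(v)\|\|x-v\|$. Together with $\|F(x)\|\le L\|x\|+O(1)$, this yields $\langle F(x),x\rangle\ge\gamma\|x\|^2-O(\|x\|)$ as $\|x\|\to\infty$. Hence $c_\infty(F)\ge\gamma/L$.

Let $(x_n)$ be bounded and separated. By reflexivity and Lemma 1.1(b), we may pass to a subsequence such that

$$x_n\rightharpoonup x,\quad F(x_n)\rightharpoonup g,\quad\langle F(x_n),x_n-x\rangle\to\delta,\quad\|x_n-x_m\|\to d>0\quad(n<m).$$

Property $(S)_+$ gives $\delta>0$. Moreover,

$$\lim_n\lim_m\langle F(x_n),x_m-x_n\rangle=-\delta,\qquad\lim_n\lim_m\langle F(x_m),x_m-x_n\rangle=\delta .$$

If $\delta<\gamma d^2$, Lemma 2.1 gives $\delta\ge\gamma d^2-\delta$. So $2\delta\ge\gamma d^2$ in every case. Since $\|F(x_n)-F(x_m)\|\le L\|x_n-x_m\|$, the supremum in the definition of $c_s(F)$ is at least $2\delta/(Ld^2)\ge\gamma/L$. □

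### 2.2 Inequalities with finitely many selections

A family $\mathcal P$ of continuous maps $p:C\to C$ is called *admissible* for $K$ if it has the following two properties.

(P1) For each $x\in C$, $K(x)$ is the closed convex hull of $\{p(x):p\in\mathcal P\}$.

(P2) For each bounded $A\subset\operatorname{Fix}K$, each $g\in X^*$ and each $\varepsilon>0$, there is a finite set $E\subset\mathcal P$ such that $\min_{p\in E}\langle g,p(x)-x\rangle\le\varepsilon$ for all $x\in A$.

For a single point $x$, (P2) follows from (P1), so (P2) is only a uniformity requirement. We shall see that the projections in Theorem 1.1 always form an admissible family. For $A\subset C$ and $p\in\mathcal P$, put

$$\omega(A)=\sup_{p\in\mathcal P}\alpha(p(A)),\qquad\theta(p)=\limsup_{x\in C,\ \|x\|\to\infty}\frac{\|p(x)\|}{\|x\|},$$

with $\theta(p)=0$ if $C$ is bounded. In this subsection we make the following assumptions.

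(A1) $F$ is bounded, demicontinuous and of class $(S)_+$.

(A2) $\operatorname{Fix}K$ is closed and $\mathcal P$ is admissible for $K$.

(A3) For each bounded $A\subset C$, either $\omega(A)=0$ or $\omega(A)<c_s(F)\alpha(A)$.

(A4) There is $p_0\in\mathcal P$ with $\theta(p_0)<1$ such that the following set is bounded:

$$D=\{x\in\operatorname{Fix}K:\ \langle F(x),p_0(x)-x\rangle\ge0\}.\tag{2.1}$$

Let $\mathcal E$ be the collection of finite subsets of $\mathcal P$ that contain $p_0$, directed by inclusion. For $E\in\mathcal E$, set

$$S_E=\{x\in\operatorname{Fix}K:\ \langle F(x),p(x)-x\rangle\ge0\ \text{ for all }p\in E\}.$$

By demicontinuity, $x\mapsto\langle F(x),u(x)\rangle$ is continuous for every continuous $u:C\to X$. Hence $S_E$ is a closed subset of $D$. By (P1), the solution set of (1.1) is $\bigcap_{E\in\mathcal E}S_E$.

**Theorem 2.1** *Under* (A1)–(A4), *the set $S_E$ is nonempty for every $E\in\mathcal E$.*

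*Proof* Write $E=\{p_0,\dots,p_m\}$. By (A3), each $p_j$ is bounded on bounded sets. Choose a continuous $\eta:X\to[0,1]$ that equals $1$ on $D$ and vanishes outside some ball. The maps

$$q_j=p_0+\eta\,(p_j-p_0),\qquad j=0,\dots,m,$$

are continuous selections of $K$. Fix $\tau\in(\theta(p_0),1)$. There is $c>0$ such that $\|q_j(x)\|\le\tau\|x\|+c$ for all $x\in C$ and all $j$. Take $R\ge c/(1-\tau)$ so large that $C_R=\{x\in C:\|x\|\le R\}$ is nonempty. Then $q_j(C_R)\subset C_R$.

Let $\Delta$ be the unit simplex in $\mathbb R^{m+1}$, let $b(x)=(\langle F(x),q_j(x)\rangle)_{j=0}^m$, and define

$$G(x,\lambda)=\Big(\sum_{j=0}^m\lambda_jq_j(x),\ P_\Delta[\lambda-b(x)]\Big).$$

This is a continuous self-map of $C_R\times\Delta$. Give $X\times\mathbb R^{m+1}$ the maximum of the two norms. Since $\Delta$ is compact, a set $B\subset C_R\times\Delta$ has the same Kuratowski measure as its projection $A$ onto $X$. If $\alpha(B)>0$, then (A3) and $c_s(F)\le1$ give

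$$\alpha(G(B))\le\alpha\Big(\operatorname{conv}\bigcup_jp_j(A)\Big)\le\omega(A)<\alpha(A)=\alpha(B).$$

By Theorem 1.2, $G$ has a fixed point $(x,\lambda)$.

The first component gives $x=\sum_j\lambda_jq_j(x)\in K(x)$. The second says that $\lambda$ minimizes the linear form $b(x)$ over $\Delta$. Therefore, for every $j$,

$$\langle F(x),q_j(x)\rangle\ge\sum_i\lambda_i\langle F(x),q_i(x)\rangle=\langle F(x),x\rangle .$$

Since $q_0=p_0$, we get $x\in D$. Hence $\eta(x)=1$ and $q_j(x)=p_j(x)$ for all $j$. Thus $x\in S_E$. □

The next proposition supplies the compactness needed to enlarge $E$ indefinitely.

**Proposition 2.2** *Assume* (A1)–(A4). *Let $(u_i)$ be a net in $D$ which, for each $E\in\mathcal E$, eventually lies in $S_E$. Then $(u_i)$ has a norm convergent subnet.*

*Proof* The sets $D$ and $F(D)$ are bounded. Passing to a subnet, we have $u_i\rightharpoonup x\in C$, $F(u_i)\rightharpoonup g$ and $\|u_i-x\|\to r$. Suppose that $r>0$.

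We first replace the net by a sequence. By (P2), there are sets $E_1\subset E_2\subset\cdots$ in $\mathcal E$ such that

$$\min_{p\in E_k}\langle g,p(y)-y\rangle\le\frac1k\quad\text{for all }y\in D.\tag{2.2}$$

The set $\{(y,F(y),\|y-x\|,1/k):k\ge1,\ y\in S_{E_k}\}$ is bounded in $X\times X^*\times\mathbb R^2$. Its weak closure contains each point $(x,g,r,1/k)$, and hence $(x,g,r,0)$. Lemma 1.1(a) gives $k_n\to\infty$ and $x_n\in S_{E_{k_n}}$ such that

$$x_n\rightharpoonup x,\qquad F(x_n)\rightharpoonup g,\qquad\|x_n-x\|\to r .$$

By $(S)_+$, we may assume that $\langle F(x_n),x_n-x\rangle\to\delta>0$. Equivalently,

$$\langle F(x_n)-g,x_n\rangle\to\delta.\tag{2.3}$$

By Lemma 1.1(b) and (c), we may also assume that, as $n,m\to\infty$ with $n<m$,

$$\|x_n-x_m\|\to d,\qquad\|F(x_n)-F(x_m)\|\to\mu,\qquad\langle F(x_n)-F(x_m),x_n-x_m\rangle\to2\delta .$$

In particular $d\mu\ge2\delta>0$. All sufficiently late tails of $(x_n)$ are separated, so $c_s(F)\le2\delta/(d\mu)$. The set $A=\{x_n:n\ge1\}$ satisfies $\alpha(A)\le d$. Consequently,

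$$c_s(F)\,\alpha(A)\le\frac{2\delta}{\mu}.\tag{2.4}$$

Next we bound $\omega(A)$ from below. Fix $k$. Since $E_k$ is finite, (2.2) gives a single $p\in E_k$ such that $y_n=p(x_n)$ satisfies $\langle g,y_n-x_n\rangle\le1/k$ along a subsequence. For large $n$ we have $x_n\in S_{E_k}$, and so $\langle F(x_n),x_n-y_n\rangle\le0$. Adding the two inequalities, we obtain

$$\langle F(x_n)-g,\ x_n-y_n\rangle\le\frac1k.\tag{2.5}$$

Finitely many sets of diameter at most $\omega(A)+1/k$ cover $p(A)$. Along a further subsequence, all $y_n$ lie in one of them, $(y_n)$ converges weakly, and $\langle F(x_n)-g,y_n\rangle$ converges to some $b$. By (2.3) and (2.5), $b\ge\delta-1/k$. Lemma 1.1(c) now yields

$$2\Big(\delta-\frac1k\Big)\le2b=\lim_n\lim_m\langle F(x_n)-F(x_m),y_n-y_m\rangle\le\mu\Big(\omega(A)+\frac1k\Big).$$

The set $A$ and the numbers $\delta,\mu$ do not depend on $k$. Letting $k\to\infty$, we get $\omega(A)\ge2\delta/\mu>0$. Together with (2.4), this contradicts (A3). Hence $r=0$. □

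### 2.3 Existence result

We can now prove the main theorem.

**Theorem 2.2** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $X$. Let $F:C\to X^*$, and let $K:C\rightrightarrows C$ have nonempty closed convex values. Suppose that*

(i) *$F$ is bounded, demicontinuous and of class $(S)_+$;*

(ii) *$\operatorname{Fix}K$ is closed and $K$ has an admissible family $\mathcal P$;*

(iii) *for each bounded $A\subset C$, either $\omega(A)=0$ or $\omega(A)<c_s(F)\alpha(A)$;*

(iv) *some $p_0\in\mathcal P$ satisfies one of the following conditions:*

- (a) *$\theta(p_0)<c_\infty(F)$;*
- (b) *$p_0(C)$ is bounded and $F$ is strongly pseudomonotone;*
- (c) *$\theta(p_0)<1$ and the set $D$ in* (2.1) *is bounded.*

*Then the solution set of* (1.1) *is nonempty and compact.*

*If $F$ is $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma\le L$, then* (i) *holds automatically, and both $c_s(F)$ and $c_\infty(F)$ may be replaced by $\gamma/L$.*

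*Proof* We first show that (a) and (b) each imply (c). In case (a), choose $\theta(p_0)<\tau<\tau'<c_\infty(F)\le1$. For $x\in C$ of large norm we have $F(x)\neq0$ and

$$\langle F(x),x-p_0(x)\rangle\ge(\tau'-\tau)\|F(x)\|\|x\|>0,$$

so $x\notin D$. In case (b), $\theta(p_0)=0$. For $x\in D$, strong pseudomonotonicity gives $\gamma\|p_0(x)-x\|\le\|F(p_0(x))\|$, and the right-hand side is bounded. So $D$ is bounded.

Thus (A1)–(A4) hold. By Theorem 2.1, we can choose $u_E\in S_E$ for each $E\in\mathcal E$. Since $S_{E'}\subset S_E$ for $E'\supset E$, Proposition 2.2 applies to the net $(u_E)$. The limit of a convergent subnet belongs to every closed set $S_E$, so it solves (1.1). Proposition 2.2 also applies to every net in the closed set $\bigcap_ES_E$, which is therefore compact. The last assertion follows from Proposition 2.1. □

In a Hilbert space the hypotheses can be expressed through the projections used in Theorem 1.1. Put

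$$\theta(K)=\limsup_{x\in C,\ \|x\|\to\infty}\frac{d(0,K(x))}{\|x\|},$$

with $\theta(K)=0$ if $C$ is bounded.

**Corollary 2.1** *Let $X$ be a Hilbert space, and let $x\mapsto P_{K(x)}[z]$ be continuous on $C$ for every $z\in X$. Then these maps form an admissible family and $\operatorname{Fix}K$ is closed. In particular, the solution set of* (1.1) *is nonempty and compact provided that*

(i) *$F$ is $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma\le L$;*

(ii) *$\theta(K)<\gamma/L$;*

(iii) *there is $k<\gamma/L$ such that $\alpha(\{P_{K(x)}[z]:x\in A\})\le k\,\alpha(A)$ for all $z\in X$ and all bounded $A\subset C$.*

*Proof* Property (P1) holds because $P_{K(x)}[z]=z$ for $z\in K(x)$. Let $x\in\operatorname{Fix}K$, $\rho>0$ and $p(x)=P_{K(x)}[-\rho g]$. From $\|p(x)+\rho g\|^2\le\|x+\rho g\|^2$ we get

$$\langle g,p(x)-x\rangle\le\frac{\|x\|^2}{2\rho}.$$

Taking $\rho$ large gives (P2). If $x_n\in K(x_n)$ and $x_n\to x$, then $\|P_{K(x_n)}[x]-x\|\le\|x_n-x\|\to0$, so $x\in K(x)$. It remains to apply Theorem 2.2 with $p_0(x)=P_{K(x)}[0]$, for which $\theta(p_0)=\theta(K)$. □

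**Remark 2.1** In $\mathbb R^n$, condition (iii) of the corollary holds with $k=0$, and a common point gives $\theta(K)=0$. Since $L$ can always be increased, Theorem 1.1 is a special case. If (1.2) holds with $\ell<\gamma/L$, then so do (ii) and (iii). Hence the existence statement of [18] holds, with the same constant, for strongly pseudomonotone $F$. Theorem 2.2 does not assert uniqueness, and it does not cover those operators in [13] that are not of class $(S)_+$.

**Example 2.1** We return to Example 1.1, with $C=X$. The mapping $F$ is continuous and bounded, and it is of class $(S)_+$ by Proposition 2.1.

We have $\|V\|\le1/\sqrt2$, and $\cos(x+w,x)\ge\sqrt{1-s^2}$ whenever $x\neq0$ and $\|w\|\le s\|x\|$ with $s<1$. Hence $c_\infty(F)\ge1/\sqrt2>\frac23=\theta(K)$.

Since $V$ is compact, every bounded separated sequence has a subsequence along which $Vx_n$ converges and $h(x_n)\to\bar h\ge1$. Then $F(x_n)-F(x_m)=\bar h(x_n-x_m)+o(1)$, so $c_s(F)=1$.

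Finally, $P_{K(x)}$ is a pointwise truncation, and

$$\|P_{K(x)}[z]-P_{K(y)}[z]\|\le|a(x)-a(y)|+\tfrac9{10}\|x-y\|.$$

Splitting a bounded set $A$ into finitely many parts on which $a$ has small oscillation, we get $\omega(A)\le\frac9{10}\alpha(A)$ for the family of projections. By Theorem 2.2, the problem has a solution for every $q$ and every $h$.

**Example 2.2** We describe three further classes of maps that satisfy hypothesis (ii) of Theorem 2.2.

(1) *Weakly Mosco continuous maps.* By [23], $X$ has an equivalent locally uniformly convex norm $|\cdot|\le\|\cdot\|$. Fix $\sigma>0$ and put $j(y)=\|y\|^2+\sigma|y|^2$. For $f\in X^*$, let $p_f(x)$ be the unique minimizer of $j-f$ on $K(x)$. Taking $f\in\partial j(y)$ for $y\in K(x)$ gives (P1). Taking $f=-\rho g$ gives $\rho\langle g,p_f(x)-x\rangle\le j(x)$ on $\operatorname{Fix}K$, and hence (P2).

Let $x_n\rightharpoonup x$. A recovery sequence for $p_f(x)$ shows that $\limsup(j-f)(p_f(x_n))\le(j-f)(p_f(x))$. So $(p_f(x_n))$ is bounded, and its weak cluster points lie in $K(x)$ and minimize $j-f$ there. Hence $p_f(x_n)\rightharpoonup p_f(x)$ and $j(p_f(x_n))\to j(p_f(x))$. Both terms of $j$ are weakly lower semicontinuous, so $|p_f(x_n)|\to|p_f(x)|$ and the convergence is strong.

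Thus each $p_f$ is continuous and $\omega$ vanishes on bounded sets. Also $\operatorname{Fix}K$ is closed, and $\|p_0(x)\|\le\sqrt{1+\sigma}\,d(0,K(x))$. Therefore (1.1) is solvable whenever $F$ satisfies (A1) and $\theta(K)<c_\infty(F)$.

(2) *A moving polytope plus a fixed set.* Let $C=X$ and $K(x)=\operatorname{conv}\{\Phi_1(x),\dots,\Phi_m(x)\}+K_0$. Here $K_0$ is nonempty, closed and convex, and the $\Phi_i$ are continuous and bounded on bounded sets. The maps $\Phi_i+w$, $w\in K_0$, satisfy (P1). The set $\operatorname{Fix}K$ is closed because the coefficients of the convex combinations range over a compact simplex.

If $A\subset\operatorname{Fix}K$ is nonempty and bounded, write $x=\sum_i\lambda_i\Phi_i(x)+w_x$ for $x\in A$. The points $w_x\in K_0$ form a bounded set. Choose $w$ among them minimizing $g$ up to $\varepsilon$. Then $E=\{\Phi_1+w,\dots,\Phi_m+w\}$ verifies (P2). In this case $\omega(A)=\max_i\alpha(\Phi_i(A))$.

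(3) *Lower semicontinuous maps in $\mathbb R^n$ with $\operatorname{Fix}K$ closed.* Let $\mathcal P$ consist of all continuous selections. By Michael's theorem [16], one of them passes through each point of the graph of $K$. This gives (P1). Selections with $p(\bar x)=\bar x$, $\bar x\in\overline A$, and a finite subcover of $\overline A$ give (P2). Clearly $\omega$ vanishes on bounded sets.

Let $\tau>\theta(K)$. Since $d(0,K(\cdot))$ is upper semicontinuous, there is $c$ with $d(0,K(x))<\tau\|x\|+c$ on $C$. Michael's theorem, applied to the closures of the sets $\{y\in K(x):\|y\|<\tau\|x\|+c\}$, gives $p_0$ with $\theta(p_0)\le\tau$. So (1.1) is solvable for every continuous $F$ with $\theta(K)<c_\infty(F)$.

The last three examples show the limits of the theorem. Fix $0<\gamma\le L$ and put $\beta=\sqrt{L^2-\gamma^2}$.

**Example 2.3** (Equality cannot be allowed in Corollary 2.1(ii); compare [24].) On $C=\mathbb R^2$, let

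$$F(x)=(\gamma x_1-\beta x_2,\ \beta x_1+\gamma x_2),\qquad K(x)=\{y:\ \gamma y_1+\beta y_2\ge1+\gamma\|x\|\}.$$

The mapping $F$ is $L$-Lipschitz and $\gamma$-strongly monotone. Condition (1.2) holds with $\ell=\gamma/L$, and $\theta(K)=\gamma/L$. A solution would satisfy $F(x)=s(\gamma,\beta)$ with $s\ge0$, that is, $x=(s,0)$. Then $x\in K(x)$ reads $\gamma s\ge1+\gamma s$. So there is no solution.

For the remaining examples, let $\Pi$ be the projection onto the closed unit ball of $\ell^2$. We use a version of Kakutani's map [11,12],

$$T(u)=\Big(\sqrt{1-\|\Pi u\|^2},\ (\Pi u)_1,\ (\Pi u)_2,\dots\Big).$$

It is continuous and $\|T(u)\|=1$. It has no fixed point, since a fixed point would be a unit vector invariant under the right shift. It is the sum of a nonexpansive map and a map with relatively compact range, so $\alpha(T(A))\le\alpha(A)$.

**Example 2.4** (The value $k=\gamma/L$ cannot be allowed in Corollary 2.1(iii), even with a common point.) On $C=\mathbb R\times\ell^2\times\ell^2$, write $x=(t,u,v)$ and let

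$$F(x)=\big(\gamma(t-2),\ \gamma u-\beta v,\ \beta u+\gamma v\big),\qquad K(x)=\{s(1,T(u),0):0\le s\le1\}+W,$$

where $W=\{(0,-\beta w,\gamma w):w\in\ell^2\}$. Again $F$ is $L$-Lipschitz and $\gamma$-strongly monotone, and $0\in K(x)$ for all $x$.

The component of $(1,T(u),0)$ orthogonal to $W$ is

$$e(x)=\big(1,\ \gamma^2L^{-2}T(u),\ \beta\gamma L^{-2}T(u)\big).$$

Hence $P_{K(x)}[z]=s\,e(x)+P_W[z]$, where $s=P_{[0,1]}\big[\langle z,e(x)\rangle/\|e(x)\|^2\big]$. This is continuous in $x$, and

$$\alpha(\{P_{K(x)}[z]:x\in A\})\le\alpha(e(A))\le\frac\gamma L\,\alpha(A).$$

The point $y=(1,T(u),0)$ lies in $K(x)$, and $F(y)=(-\gamma,\gamma T(u),\beta T(u))$ is orthogonal to every element of $K(x)$. By strong monotonicity, $y$ is the only solution of the variational inequality for $F$ on $K(x)$. A solution of (1.1) would thus satisfy $u=T(u)$, which is impossible. In particular, Theorem 1.1 becomes false if $\mathbb R^n$ is simply replaced by $\ell^2$.

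**Example 2.5** (Property (P2) cannot be omitted.) On $C=\mathbb R\times\ell^2$, let

$$F(t,u)=(t+2,u),\qquad p_w(t,u)=(-\langle T(u),w\rangle,\ w),\qquad K(x)=\{p_w(x):\|w\|\le1\}.$$

The family $\{p_w:\|w\|\le1\}$ satisfies (P1) and contains $p_0=0$. Each $p_w$ is continuous with relatively compact range, so $\omega=0$. The set $\operatorname{Fix}K$ is closed. Thus every hypothesis of Theorem 2.2 other than (P2) holds. However, $y=(-1,T(u))$ lies in $K(x)$, and $F(y)=(1,T(u))$ is orthogonal to $K(x)$. As in Example 2.4, a solution would give $u=T(u)$, so none exists.
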